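\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}

\title{Super-resolution, Sign Changes and Sharp Bounds\\ for Vandermonde Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moitra proved that point sources with separation $\Delta$ can be recovered stably from noisy Fourier measurements once the cutoff frequency satisfies $m>1/\Delta+1$. The core of his result is a bound on the condition number of Vandermonde matrices. The known proofs of this bound go through the Beurling--Selberg extremal functions or the Montgomery--Vaughan form of Hilbert's inequality.

We give a short proof that needs neither. We subtract a sawtooth from the accumulated energy of the signal and count sign changes. The only computations are a finite geometric sum and one integration by parts, and the sharp upper and lower bounds come out together. We also give a self-contained derivation of Moitra's recovery theorem, including its quantitative form.
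\end{abstract}

\section{Introduction}

\subsection{Background}

In super-resolution, $k\ge 2$ point sources sit at unknown distinct locations $f_1,\dots,f_k\in[0,1)$ and carry unknown nonzero coefficients $u_1,\dots,u_k\in\C$. Put $\alpha_j=e^{i2\pi f_j}$. We want to estimate the locations and coefficients from the measurements
$$v_\ell=\sum_{j=1}^k u_j\alpha_j^\ell+\eta_\ell,\qquad |\ell|\le m,$$
where $\eta=(\eta_\ell)$ is noise and $m$ is the \emph{cutoff frequency}. Write $d_w$ for the distance on $\R/\Z$, and call $\Delta=\min_{j\ne j'}d_w(f_j,f_{j'})\le 1/2$ the \emph{separation}.

How much noise can be tolerated depends on the $m\times k$ Vandermonde matrix
$$V=\big(\alpha_j^\ell\big)_{0\le \ell<m,\ 1\le j\le k}.$$
Moitra \cite[Theorem 1.1]{Mo} showed that its condition number $\kappa$ obeys
\begin{equation}\label{eq:moitra}
\kappa^2\le\frac{m+1/\Delta-1}{m-1/\Delta-1}\qquad\text{whenever } m>1/\Delta+1.
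\end{equation}
From this he deduced that the matrix pencil method of Hua and Sarkar \cite{HS} is stable in the same range \cite[Theorems 1.2 and 2.8]{Mo}. These are the results that we reprove. He also showed that stability fails when $m<(1-\epsilon)/\Delta$. That is a separate construction, already elementary, and we do not revisit it.

\subsection{Previous Work and Connections}

An upper bound on $\|V\|$ is the same thing as a large sieve inequality; see Montgomery's survey \cite{Mon}. There are quick arguments for such bounds, and for lower bounds of Ingham type \cite{LF}, but they lose too much to give \eqref{eq:moitra}. We know of two earlier routes to the full statement.

\begin{itemize}
\item[(a)] \emph{Extremal functions.} Selberg's method, which Moitra follows, traps the indicator of an interval between two band-limited functions. A complete proof has to construct Beurling's entire function, show that it lies above the sign function, evaluate the integral of the difference, locate the Fourier support and apply Poisson summation \cite{Va}. Diederichs \cite[Theorem 3.2]{Di} obtained the sharp lower bound in this way.

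\item[(b)] \emph{Hilbert's inequality.} Aubel and B\"olcskei \cite{AB} derive \eqref{eq:moitra} from the cosecant inequality of Montgomery and Vaughan \cite{MV}. Here a complete proof needs an identity for the eigenvectors of a skew-Hermitian matrix (see \cite{PL} for a concise form), a spacing estimate based on $\sum n^{-2}=\pi^2/6$, and a passage from $1/x$ to the cosecant. This gives $m\pm1/\Delta$ for the squared singular values. The sharp constant takes a further dilation argument, due to Cohen \cite{Mon}.
\end{itemize}

\paragraph{Further Connections}
Our tools are classical. The Sturm--Hurwitz theorem says that a periodic function with no low frequencies changes sign often, and Lemma~\ref{lem:sturm} is its standard proof (see \cite{EN}) written for step functions. Lemma~\ref{lem:saw} is an instance of the one-sided form of Bohr's inequality. That inequality, and the method of proving it by counting crossings with a periodic extremal, should be credited to H\"ormander \cite{Ho}. Beurling's function also yields inequalities of this kind \cite{Va}. Our contribution is to apply the counting argument to the accumulated energy of the signal, where it replaces all of (a) or (b). We do not know of an earlier proof of the Vandermonde bounds along these lines.

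For recovery we use the argument of Bauer and Fike \cite{BF} in the basis given by the columns of $V$. Huang and Liu \cite{HL} use the same choice of basis to analyze the related ESPRIT algorithm.

\subsection{Our Results and Techniques}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We prove \eqref{eq:moitra} in the sharp form due to Selberg (upper bound) and Diederichs (lower bound).

\begin{theorem}\label{thm:main}
For every $m\ge1$ and every $u\in\C^k$,
$$(m+1-1/\Delta)\,\|u\|^2\le\|Vu\|^2\le(m-1+1/\Delta)\,\|u\|^2 .$$
Hence $\kappa^2\le\frac{m-1+1/\Delta}{m+1-1/\Delta}$ whenever $m>1/\Delta-1$, which implies \eqref{eq:moitra}.
\end{theorem}

Here is the idea. For a unit vector $u$, let $S$ be the function of mean zero that has slope $-1$ and jumps up by $|\sum_j u_j\alpha_j^\ell|^2$ at each integer $\ell$. The theorem follows if $|S|\le 1/(2\Delta)$. Because of the separation, $S$ has no frequencies below $\Delta$. The same is true of a sawtooth $T$ with slope $-1$ and period $1/\Delta$. So $S-T$ must cross zero downwards at least as often as $T$ has teeth. But $S-T$ can decrease \emph{only} at the teeth. It therefore crosses zero at every tooth, which traps $S$ between the bottom and the top of that tooth. Since we can place a tooth wherever we like, we are done.

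Section~\ref{sec:cond} gives the full proof. In Section~\ref{sec:rec} we deduce the recovery theorem. Write $u_{\min}$ and $u_{\max}$ for the smallest and largest of the $|u_j|$.

\begin{theorem}\label{thm:rec}
Suppose that $m\ge1/\Delta$ and $\|\eta\|\le u_{\min}\Delta^2/(8\sqrt m)$. Given $k$ and the measurements, the matrix pencil method runs in polynomial time and returns estimates that, after relabeling, satisfy
$$d_w(f_j,\widehat f_j)\le\frac{\sqrt m}{u_{\min}}\,\|\eta\|\qquad\text{and}\qquad|u_j-\widehat u_j|\le 12\,m^2k\,\frac{u_{\max}}{u_{\min}}\,\|\eta\|\qquad\text{for all } j.$$
\end{theorem}

\noindent A more precise version appears as Theorem~\ref{thm:noise}, and we check there that it contains Moitra's quantitative bounds.

\section{The Condition Number}\label{sec:cond}

\subsection{Counting Sign Changes}

Fix positive integers $Q$ and $N$. Call a function $g$ on the circle $\R/Q\Z$ \emph{high-pass} if
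$$\int_0^Q g(t)\,e^{-i2\pi nt/Q}\,dt=0\qquad\text{for all integers }|n|<N,$$
that is, if $g$ is orthogonal to all trigonometric polynomials of degree less than $N$. Our step functions have finitely many jumps on the circle, and we ignore their values at the jumps.

\begin{lemma}[Sturm--Hurwitz]\label{lem:sturm}
If $g$ is a nonzero real high-pass step function, then $g(x-)>0\ge g(x+)$ for at least $N$ points $x$ of the circle.
\end{lemma}

\begin{proof}
Since $g$ has mean zero, it takes both signs. The points in question are the right endpoints of the maximal arcs on which $g>0$. Let these arcs be $(c_s-h_s,\,c_s+h_s)$ for $s=1,\dots,r$, and set
$$P(t)=\prod_{s=1}^r\Big(\cos\frac{2\pi h_s}{Q}-\cos\frac{2\pi(t-c_s)}{Q}\Big).$$
Each factor is negative inside its own arc and positive outside the closure of that arc. So $gP<0$ on the arcs and $gP\le0$ elsewhere. Thus $g$ is not orthogonal to $P$, which has degree $r$, and so $r\ge N$.
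\end{proof}

\subsection{Comparing with a Sawtooth}

In proving Theorem~\ref{thm:main} we may assume that $\|u\|=1$. Both $V$ and $\Delta$ depend continuously on the $f_j$, so we may also assume that the $f_j$ are rational. Let $Q$ be a common denominator, and let $N$ be the integer $Q\Delta$.

The energies $w_\ell=|\sum_j u_j\alpha_j^\ell|^2$, $\ell\in\Z$, are nonnegative and have period $Q$. For $|n|<N$,
\begin{equation}\label{eq:gap}
\sum_{\ell=0}^{Q-1}w_\ell\,e^{-i2\pi n\ell/Q}
=\sum_{j,j'}u_j\bar u_{j'}\sum_{\ell=0}^{Q-1}e^{i2\pi(f_j-f_{j'}-n/Q)\ell}
=\begin{cases}Q&\text{if }n=0,\\0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, the inner sum vanishes unless $f_j-f_{j'}\equiv n/Q \pmod 1$. As $|n/Q|<\Delta$, this happens only for $j=j'$ and $n=0$.

Define $S$ on $\R\setminus\Z$, up to an additive constant, by
\begin{equation}\label{eq:S}
S(b)-S(a)=\sum_{a<\ell<b}w_\ell-(b-a)\qquad(a<b).
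\end{equation}
By the case $n=0$ of \eqref{eq:gap}, $S$ has period $Q$. Choose the constant so that $S$ has mean zero. Then $S$ is high-pass, because for $0<|n|<N$ integration by parts and \eqref{eq:gap} give
$$\int_0^Q S(t)\,e^{-i2\pi nt/Q}\,dt=\frac{Q}{i2\pi n}\sum_{\ell=0}^{Q-1}w_\ell\,e^{-i2\pi n\ell/Q}=0.$$

\begin{lemma}\label{lem:saw}
$|S(a)|\le\frac1{2\Delta}$ for every $a\in\R\setminus\Z$.
\end{lemma}

\begin{proof}
Let $T$ be the sawtooth of period $1/\Delta=Q/N$ with $T(a+t)=\frac1{2\Delta}-t$ for $0<t<1/\Delta$. It has mean zero, and because of its period its $n$th Fourier coefficient on $\R/Q\Z$ vanishes unless $N$ divides $n$. So $T$ is high-pass, and so is $g=S-T$.

The slopes cancel, so $g$ is a step function. It is nonzero because it jumps at $a$. Since $S$ only jumps up, $g$ can jump down only at the $N$ points of the circle where $T$ jumps. By Lemma~\ref{lem:sturm}, all $N$ of these points satisfy $g(x-)>0\ge g(x+)$. At $x=a$ this reads
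\[S(a)+\frac1{2\Delta}>0\ge S(a)-\frac1{2\Delta}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $a\in(-1,0)$ and $b\in(m-1,m)$, the sum in \eqref{eq:S} is $\|Vu\|^2$. So Lemma~\ref{lem:saw} gives
$$\big|\,\|Vu\|^2-(b-a)\,\big|\le1/\Delta.$$
Let $b-a\to m-1$ for the upper bound, and $b-a\to m+1$ for the lower bound.
\end{proof}

The proof also points to the extremal examples, in which $S$ is itself a sawtooth. Take $f_j=(j-1)/k$, so that $1/\Delta=k$. Then $u_j=1$ attains the upper bound when $m\equiv1\pmod k$, and $u_j=\alpha_j$ attains the lower bound when $m\equiv-1\pmod k$.

\section{Recovery from Noisy Measurements}\label{sec:rec}

\subsection{The Matrix Pencil Method}

From now on $m>1/\Delta-1$. By Theorem~\ref{thm:main}, $V$ has full column rank and its smallest singular value $\sigma$ satisfies $\sigma^2\ge m+1-1/\Delta$. Also $\sigma^2\le m\le\|V\|^2$, since each column has norm $\sqrt m$. We analyze the algorithm called \textsc{ModifiedMPM} in \cite{Mo}:

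\begin{enumerate}\itemsep0pt
\item Form the $m\times m$ matrices $\widetilde A=(v_{p-q})_{p,q}$ and $\widetilde B=(v_{p-q+1})_{p,q}$.
\item Let the columns of $\widehat U$ be the $k$ leading left singular vectors of $\widetilde A$.
\item Find the $k$ roots $\lambda$ of $\det\big(\widehat U^H(\widetilde B-\lambda\widetilde A)\widehat U\big)=0$. Their arguments, divided by $2\pi$, are the $\widehat f_j$.
\item Form the Vandermonde matrix $\widehat V$ of the $\widehat f_j$ and set $\widehat u=\widehat V^+(v_0,\dots,v_{m-1})^T$.
\end{enumerate}

\noindent Here $^+$ denotes the pseudoinverse. The work consists of a singular value decomposition, a generalized eigenvalue problem and a least squares problem. As in \cite{Mo}, we treat these as polynomial time operations.

With $D_u=\mathrm{diag}(u_j)$ and $D_\alpha=\mathrm{diag}(\alpha_j)$, comparing entries shows that
$$\widetilde A=VD_uV^H+E,\qquad\widetilde B=VD_uD_\alpha V^H+F,$$
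where $E=(\eta_{p-q})$ and $F=(\eta_{p-q+1})$. Each row of $E$ or $F$ has norm at most $\|\eta\|$, so $\|E\|,\|F\|\le\sqrt m\,\|\eta\|$. We measure the noise by
$$\delta=\frac{\sqrt m\,\|\eta\|}{\sigma^2u_{\min}},$$
and assume that $\delta\le\Delta/4$. In particular $\delta\le1/8$.

\subsection{Recovering the Locations}

All that we need from $\widehat U$ is that the $k\times k$ matrix $W=\widehat U^HV$ is far from singular.

\begin{lemma}\label{lem:W}
$\|Wx\|^2\ge\frac{15}{16}\sigma^2\|x\|^2$ for all $x\in\C^k$.
\end{lemma}

\begin{proof}
Put $A=VD_uV^H$ and $\Pi=I-\widehat U\widehat U^H$. Since $\widehat U\widehat U^H\widetilde A$ is a best rank $k$ approximation to $\widetilde A$, we have $\|\Pi\widetilde A\|\le\|\widetilde A-A\|=\|E\|$. Hence $\|\Pi A\|\le2\|E\|$. The vector $y=Vx$ equals $Az$ for $z=(V^+)^HD_u^{-1}V^+y$, and $\|z\|\le\|y\|/(\sigma^2u_{\min})$. So $\|\Pi y\|\le2\delta\|y\|\le\|y\|/4$, and
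\[\|Wx\|^2=\|y\|^2-\|\Pi y\|^2\ge\tfrac{15}{16}\|y\|^2\ge\tfrac{15}{16}\sigma^2\|x\|^2.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:loc}
After relabeling, $d_w(f_j,\widehat f_j)\le\delta$ for all $j$.
\end{lemma}

\begin{proof}
Multiply the pencil in Step 3 by $D_u^{-1}W^{-1}$ on the left and by $(W^H)^{-1}$ on the right. It becomes $(D_\alpha+F')-\lambda(I+E')$, where $\|E'\|,\|F'\|\le\frac{16}{15}\delta\le\frac2{15}$ by Lemma~\ref{lem:W}. So the roots are the eigenvalues of $D_\alpha+G$, where
$$G=(I+E')^{-1}(F'-E'D_\alpha),\qquad\|G\|\le\tfrac{15}{13}\cdot\tfrac{32}{15}\,\delta\le3\delta.$$
Consider the closed disks of radius $3\delta$ around the $\alpha_j$. They are disjoint, because $|\alpha_j-\alpha_{j'}|\ge4\Delta>6\delta$ for $j\ne j'$. For $\lambda$ outside the disks and $0\le t\le1$, the smallest singular value of $D_\alpha-\lambda I$ exceeds $\|tG\|$, so $\lambda$ is not an eigenvalue of $D_\alpha+tG$. The eigenvalues move continuously as $t$ goes from $0$ to $1$, so each disk contains exactly one root. The argument of that root differs from the argument of $\alpha_j$ by at most $\arcsin(3\delta)\le2\pi\delta$.
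\end{proof}

\subsection{Recovering the Coefficients}

By Lemma~\ref{lem:loc}, the $\widehat f_j$ have separation at least $\Delta-2\delta$. So Theorem~\ref{thm:main} gives $\|\widehat Vx\|^2\ge\mu\|x\|^2$ for all $x$, where
$$\mu=m+1-\frac1{\Delta-2\delta}.$$
If $\mu>0$, it follows that $\|\widehat V^+\|\le1/\sqrt\mu$ and
$$\widehat u-u=\widehat V^+\big((V-\widehat V)u+(\eta_0,\dots,\eta_{m-1})^T\big).$$
Each entry of $V-\widehat V$ has modulus at most $2\pi m\delta$, so $\|(V-\widehat V)u\|\le2\pi m^{3/2}ku_{\max}\delta$. Moreover $\|\eta\|\le\sqrt m\,u_{\min}\delta$, because $\sigma^2\le m$. Since $2\pi+1<8$, we have proved the following.

\begin{theorem}\label{thm:noise}
Let $m>1/\Delta-1$ and $\delta\le\Delta/4$. After relabeling, the output of the algorithm satisfies $d_w(f_j,\widehat f_j)\le\delta$ for all $j$. If $\mu>0$, it also satisfies
$$\|\widehat u-u\|\le\frac{8\,m^{3/2}k\,u_{\max}\,\delta}{\sqrt\mu}.$$
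\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
As $m\ge1/\Delta$, we have $\sigma\ge1$, and so $\delta\le\sqrt m\,\|\eta\|/u_{\min}\le\Delta^2/8$. Then $\frac1{\Delta-2\delta}-\frac1\Delta\le4\delta/\Delta^2\le\frac12$, so $\mu\ge\frac12$. Now apply Theorem~\ref{thm:noise} and use $8\sqrt2<12$.
\end{proof}

Finally we recover the bounds of \cite[Theorem 2.8]{Mo}, which are stated in terms of
$$\gamma=\frac{k\|\eta\|}{\sigma^2u_{\min}}+4\kappa^2\Big(k\frac{\|\eta\|}{u_{\min}}+k^{3/2}\frac{\|\eta\|^2}{u_{\min}^2}\Big)\frac{u_{\max}}{u_{\min}}
\qquad\text{and}\qquad M=m-1-\frac1{\Delta-2\gamma}.$$
The hypotheses there include $\gamma<\Delta/4$. The conclusions are a location error of at most $2\gamma$ and a coefficient error of $O\big((\gamma m^{3/2}ku_{\max}+\|\eta\|)/M\big)$, where the latter presupposes $M>0$.

Since $\kappa^2\ge m/\sigma^2$, we have $\gamma\ge\sqrt m\,\delta$. So Theorem~\ref{thm:noise} applies, and the location error is at most $\gamma/\sqrt m$. Also $M\le\mu\le m$, so $1/\sqrt\mu\le\sqrt m/M$, and the coefficient error is at most $8\gamma m^{3/2}ku_{\max}/M$. Both conclusions follow.

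\begin{thebibliography}{99}\itemsep0pt

\bibitem{AB} C. Aubel and H. B\"olcskei. Vandermonde matrices with nodes in the unit disk and the large sieve. \emph{Appl. Comput. Harmon. Anal.} 47 (2019). arXiv:1701.02538.

\bibitem{BF} F. L. Bauer and C. T. Fike. Norms and exclusion theorems. \emph{Numer. Math.} 2 (1960), 137--141.

\bibitem{Di} B. Diederichs. Well-posedness of sparse frequency estimation. arXiv:1905.08005, 2019.

\bibitem{EN} A. Eremenko and D. Novikov. Oscillation of Fourier integrals with a spectral gap. \emph{J. Math. Pures Appl.} 83 (2004), 313--365.

\bibitem{Ho} L. H\"ormander. A new proof and a generalization of an inequality of Bohr. \emph{Math. Scand.} 2 (1954), 33--45.

\bibitem{HS} Y. Hua and T. K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. \emph{IEEE Trans. Acoust. Speech Signal Process.} 38 (1990), 814--824.

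\bibitem{HL} W. Huang and P. Liu. Stability analysis of single- and multi-snapshot ESPRIT. arXiv:2611.13633, 2026.

\bibitem{LF} W. Liao and A. Fannjiang. MUSIC for single-snapshot spectral estimation: stability and super-resolution. \emph{Appl. Comput. Harmon. Anal.} 40 (2016), 33--67.

\bibitem{Mo} A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. \emph{Proc. 47th ACM STOC} (2015), 821--830. Theorem numbers refer to the arXiv version.

\bibitem{Mon} H. L. Montgomery. The analytic principle of the large sieve. \emph{Bull. Amer. Math. Soc.} 84 (1978), 547--567.

\bibitem{MV} H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc.} (2) 8 (1974), 73--82.

\bibitem{PL} E. Preissmann and O. L\'ev\^eque. On generalized weighted Hilbert matrices. arXiv:1303.1085, 2013.

\bibitem{Va} J. D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12 (1985), 183--216.

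\end{thebibliography}

\end{document}
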